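# How much does dispersion guarantee in classification? Optimal rates for smooth boundaries after one random rigid motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gandar, Loosli and Deffuant proved that, under a rolling ball condition, a noiseless sample of dispersion δ in the cube of dimension s yields a classification error O(δ). For s ≥ 2, we show that extending the sample periodically and applying one random rigid motion before labelling gives an expected error O(δ^{2s/(s+1)}). This holds for every sample, under the same condition on the target. The exponent is optimal, and the rotation cannot be omitted. For boundaries of Hölder smoothness β > 1 lying inside the cube, the exponent is sβ/(β+s−1). Iterating the construction attains the minimax rate for every number of rounds of queries, when the budget is counted in expectation.

**Keywords:** active learning, classification, dispersion, rolling ball condition, minimax rates.

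## 1. Introduction

An oracle returns the exact label f(x) ∈ {−1,+1} of any point of the cube I^s = [0,1]^s. Calls are expensive, so one wants a geometric test that certifies a sample before it is labelled. Gandar, Loosli and Deffuant [1] proposed the dispersion δ, the radius of the largest empty ball. They proved an error bound λδ when both classes are unions of balls of a fixed radius, and they asked whether dispersion is an optimal criterion.

With n points, their bound is at best of order n^{-1/s}. Independent uniform points do better: under the rolling ball condition they give an expected error of order n^{-2/(s+1)} (see [2], and [3, 4] for related minimax rates). Those proofs use the independence of the points. For convex targets, Bárány and Matoušek [5] obtained the same rate with a randomly moved cubic lattice, and their proof uses the lattice structure. Arbitrary samples are well understood for Sobolev functions, through the work of Krieg and Sonnleitner [6], but their results do not cover discontinuous targets.

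We show that neither independence nor lattice structure is needed. After one random rigid motion, every sample has expected error O(δ^{2s/(s+1)}) under the hypothesis of [1], with a polynomial tail bound (Theorem 1). The dispersion can even be replaced by a mean distance to the sample. Hence every n-point sample of dispersion O(n^{-1/s}) becomes minimax optimal in order among non-adaptive designs. The same moved sample is optimal for every smoothness β > 1, when the boundary stays inside the cube (Theorems 1–3).

The authors of [1] also suggested generating low dispersion points repeatedly near the detected boundary. Fully sequential rates for smooth boundaries are known (see [7, 8]). We determine the minimax error for k rounds and n expected queries, up to constants independent of k and n. A version of their suggestion attains it (Theorem 3).

Section 2 fixes the setting and explains why a rotation is necessary. Section 3 proves the main estimate, on the probability that a moved sample misses a thin set. Section 4 derives the error bounds, Section 5 treats several rounds and proves optimality, and Section 6 discusses the scope of the results.

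## 2. The linear bound cannot be improved for a sample in fixed position

Throughout, s ≥ 2 and B(x,r) is the open Euclidean ball. The error of a classifier is L = vol{x ∈ I^s : f̂(x) ≠ f(x)}, which is half the quantity used in [1]. The letters c and C denote positive constants that may change from line to line. We put sign 0 = +1.

**Dispersion and mean dispersion:**

For a finite non-empty set E ⊂ I^s and p > 0, put

$$\delta(E)=\max_{y\in I^s}\operatorname{dist}(y,E),\qquad \delta_p(E)=\Big(\int_{I^s}\operatorname{dist}(y,E)^p\,dy\Big)^{1/p}\le\delta(E).$$

The quantities δ_p are those used in [6].

**The rolling ball class:**

For 0 < R ≤ 1, let 𝓕_R be the set of Borel functions f : I^s → {−1,+1} with the following property. For each x ∈ I^s there is z ∈ I^s such that |x−z| ≤ R and f equals f(x) on B(z,R) ∩ I^s.

This covers the hypothesis of [1], with balls taken relative to the cube, as they must be at its corners. The property is preserved when R decreases, so R ≤ 1 is no restriction.

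**The obstruction:**

A cubic grid of mesh 1/N has dispersion of order 1/N. Take f(x) = sign(x_s − a), with a uniform on [1/4,3/4]. These functions belong to 𝓕_{1/4}. The labels only locate a between two consecutive layers of the grid, so every algorithm has mean error at least c/N. This remains true if the grid is randomly translated.

**Moving a sample:**

Let U be uniform on the rotation group SO(s), and let t be independent of U and uniform on I^s. Define

$$X=E+\mathbb Z^s,\qquad X^*=U(X+t),\qquad E^*=X^*\cap I^s .$$

Averaging over t gives, for every Borel set B ⊂ I^s,

$$\mathbb E\,\#(E^*\cap B)\le \#E\cdot\operatorname{vol}B. \tag{1}$$

In particular, the expected number of oracle calls does not increase.

## 3. A moved sample of low dispersion rarely misses a thin set

For V > 0, put

$$\Psi(V)=\int_{I^s}\min\Big(1,\frac{\operatorname{dist}(y,E)^s}{V}\Big)dy\ \le\ \frac{\delta_s(E)^s}{V}.$$

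The function Ψ is non-increasing, and Ψ(aV) ≤ Ψ(V)/a for 0 < a ≤ 1.

We show that X* misses a convex set of volume V with probability O(Ψ(V)), however thin the set is. For the cubic lattice this is due to [5], and the use of Parseval's identity for random lattice point counts goes back to Kendall [9]. A general sample has no such Fourier structure. We therefore give its points signed weights, chosen so that the fluctuations at every scale are at most of Poisson size. The weights come from local polynomial reproduction [10], at a radius adapted to the sample as in [6].

**Stable interpolation:**

Fix a dimension and a degree q. Choose nodes ζ_1,…,ζ_N ∈ B(0,1/2) at which interpolation by polynomials of degree at most q is uniquely solvable. By continuity there is κ ∈ (0,1/2) with the following property.

**(I)** Whenever |ζ'_i − ζ_i| ≤ κ for all i, interpolation at the ζ'_i is uniquely solvable, and the coefficients of its Lagrange polynomials are uniformly bounded.

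We write $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi i\xi\cdot x}dx$, and dω for the uniform probability measure on the unit sphere.

**Proposition 1:**

*Let φ be a smooth probability density vanishing outside a bounded Borel set K. Suppose that a non-increasing function M satisfies*

$$\int|\hat\varphi(r\omega)|^2d\omega\le M(r)\quad(r\ge0),\qquad \int_{\mathbb R^s}M(|\xi|)\,d\xi\le \frac1V. \tag{2}$$

*Then ℙ(X\* ∩ K = ∅) ≤ CΨ(V), where C depends only on s.*

**Proof:**

1. *Local weights.* Use (I) in dimension s with degree s. For y ∉ X, let ρ(y) be the smallest r ∈ 2^ℤ such that dist(y+rζ_i, X) ≤ κr for all i. It exists because the condition holds for all large r and fails for all small r. The function ρ is bounded and periodic.

   If r ∈ 2^ℤ and ρ(y) > r, then one of the N conditions fails at r. By periodicity, for every r > 0,

   $$\operatorname{vol}\{y\in I^s:\rho(y)>r\}\le N\operatorname{vol}\{y\in I^s:\operatorname{dist}(y,E)>\kappa r/2\}.$$

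   Consequently

   $$\int_{I^s}\min(1,\rho^s/V)\le C\Psi(V). \tag{3}$$

   Select a point of X nearest to each y+ρ(y)ζ_i, breaking ties lexicographically. By (I), these points carry a signed measure w_y such that ∫p dw_y = p(y) for all polynomials p of degree at most s. This measure is supported in X ∩ B(y,ρ(y)) and has total variation at most C. The construction is measurable and commutes with integer translations.

   Let e_y be the unit mass at y, and define

   $$G=\{y:\rho(y)^s\le V\},\qquad \mu=\int_G(w_y-e_y)\,dy,\qquad J=\int_{G\cap I^s}\rho^s .$$

   Then μ is a periodic signed measure. We denote its Fourier coefficients by μ̂(m), m ∈ ℤ^s.

2. *A bound at every scale.* We claim that

   $$\sum_{|m|\le 1/r}|\hat\mu(m)|^2\le CJr^{-s}\qquad(r>0). \tag{4}$$

   Fix a smooth probability density ψ supported in B(0,1/10). Then |ψ̂| ≥ 1/2 on the closed unit ball. Put ψ_r = r^{-s}ψ(·/r). By Parseval's identity, it suffices to show that μ∗ψ_r has squared norm at most CJr^{-s} in L²(I^s). Split G into G_1 = G ∩ {ρ ≤ r} and G_2 = G ∩ {ρ > r}.

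   For y ∈ G_1, Taylor's formula gives

   $$|(w_y-e_y)*\psi_r(x)|\le C(\rho(y)/r)^{s+1}\,r^{-s}\,\mathbf 1_{|x-y|\le2r}.$$

   By Young's inequality, the contribution of G_1 has squared norm at most

   $$C\int_{G_1\cap I^s}(\rho/r)^{2s+2}\le CJr^{-s}.$$

   The masses e_y with y ∈ G_2 contribute −1_{G_2}∗ψ_r. Its squared norm is at most vol(G_2 ∩ I^s) ≤ Jr^{-s}.

   Finally, for y ∈ G_2, put u_y = |w_y∗ψ_r|. This function is supported in B(y,2ρ(y)), has integral at most C, and is bounded by Cr^{-s}. Thus ∫u_y u_{y'} ≤ Cr^{-s}. When ρ(y') ≤ ρ(y), this integral vanishes unless |y−y'| < 4ρ(y). Symmetry and periodicity give

   $$\int_{I^s}\Big(\int_{G_2}u_y(x)\,dy\Big)^2dx
   \le 2\int_{G_2\cap I^s}\int_{\{y'\in G_2:\ \rho(y')\le\rho(y)\}}\int_{\mathbb R^s}u_yu_{y'}\,dx\,dy'\,dy\le CJr^{-s}.$$

   This proves (4). Letting r tend to infinity also gives μ̂(0) = 0.

3. *Second moment.* Put Z = ∫φ(U(y+t)) dμ(y). Apply Parseval's identity in t, and then average over U:

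   $$\mathbb EZ^2\le\sum_m|\hat\mu(m)|^2M(|m|)=\int_0^\infty\sum_{m:\ M(|m|)>a}|\hat\mu(m)|^2\,da.$$

   Each set {ξ : M(|ξ|) > a} is empty or is a ball centred at the origin. By (4), the inner sum is at most CJ times the volume of this set. Hence (2) gives 𝔼Z² ≤ CJ/V.

4. *The probability of a miss.* Put Y = ∫_{ℝ^s∖G} φ(U(y+t)) dy, so that 𝔼Y = vol(I^s∖G). If X* misses K, then every w_y contributes zero to Z, and Z = Y−1. In that case |Z| ≥ 1/2 or Y ≥ 1/2. By Markov's inequality and (3),

   $$\mathbb P(X^*\cap K=\emptyset)\le CJ/V+2\operatorname{vol}(I^s\setminus G)\le C\Psi(V).\qquad∎$$

**Convex sets and curved plates:**

The Fourier estimates needed to check (2) are of a standard kind (see [11, Chapter VIII]). We give the details because the constants must not depend on the thickness.

**Proposition 2:**

*We have ℙ(X\* ∩ K = ∅) ≤ CΨ(vol K) in each of the following cases.*

*(i) K is bounded and convex, with non-empty interior. Here C depends only on s.*

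*(ii) In some orthonormal coordinates (u,v) ∈ ℝ^{s−1}×ℝ,*

$$K=\{|u-u_0|<\ell,\ 0<v-P(u)<\tau\},\qquad 0<\tau\le\ell\le1 .$$

*On the base ball, P is smooth, |∇P| ≤ 1/10, and the derivatives of P of orders 2 to s+1 are bounded by A'. Here C depends only on s and A'.*

**Proof:**

1. By John's theorem, a set as in (i) contains an ellipsoid x_0+TB(0,1), with T symmetric, of volume at least s^{-s} vol K. Transport a fixed smooth density on the unit ball to this ellipsoid. Then |φ̂(ξ)|² ≤ C(1+|Tξ|)^{-s-1}. This majorant decreases along rays and has integral C/|det T|. Its spherical average therefore satisfies (2) with V = c vol K.

2. Condition (2) is invariant under isometries, and under dilations V scales like a volume. Enlarging a plate preserves the bounds on P. So in (ii) we may assume ℓ = 1 and u_0 = 0. Take fixed smooth densities a and b, compactly supported in the unit ball and in (0,1), and put

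   $$\varphi(u,v)=a(u)\,\tau^{-1}b\big((v-P(u))/\tau\big).$$

   For ω = (ω',ω_s),

   $$\hat\varphi(r\omega)=\hat b(\tau r\omega_s)\,H(r\omega),\qquad H(\xi)=\int a(u)e^{-2\pi i\xi\cdot(u,P(u))}du .$$

   If |ω'| ≥ 1/2, then |ω'+ω_s∇P| ≥ 2/5. Integrating by parts s times gives |H(rω)| ≤ C(1+r)^{-s}.

   For the other directions, take a smooth function 0 ≤ χ ≤ 1 on the sphere, equal to 1 for |ω'| ≤ 1/2 and to 0 for |ω'| ≥ 3/4. Let y = (u−u', P(u)−P(u')) with u ≠ u'. The critical points of ω ↦ ω·y are ±y/|y|. Their horizontal parts have norm greater than 0.99, so they stay away from the support of χ. Integration by parts on the sphere gives

   $$\Big|\int\chi(\omega)e^{-2\pi ir\omega\cdot y}d\omega\Big|\le C(1+r|u-u'|)^{-s}.$$

   Integrating against a(u)a(u') yields ∫χ(ω)|H(rω)|²dω ≤ C(1+r)^{1−s}. Moreover, |b̂(τrω_s)| ≤ C(1+τr)^{-1} when |ω'| ≤ 1/2.

   Since τ ≤ 1, both ranges of directions are covered by M(r) = C(1+r)^{1−s}(1+τr)^{-2}. Its integral over ℝ^s is at most C/τ, so (2) holds with V = c vol K. ∎

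## 4. After a random motion, the error is superlinear in the dispersion

We first record how bounds at individual points combine into bounds on the error.

**Lemma:**

*Let 0 < θ < 1 and R > 0. Let h ≥ 0 be a Borel function on I^s with vol{h ≤ r} ≤ C_0 r for all r > 0. Let D ⊂ I^s be a random set such that, whenever h(x) > 0,*

$$\mathbb P(x\in D)\le C_0\sum_{j\ge0}\Psi\big(R^s(2^jh(x))^{1/\theta}\big). \tag{5}$$

*Then, for all ε > 0 and with C depending only on θ and C_0,*

$$\mathbb E\operatorname{vol}D\le C\Big(\frac{\delta_{s\theta}(E)}R\Big)^{s\theta},\qquad
\mathbb P(\operatorname{vol}D>\varepsilon)\le C\Big(\frac{\delta_s(E)}R\Big)^s\varepsilon^{-1/\theta}.$$

**Proof:**

1. The set {h = 0} is null. Integrating (5) over the sets {2^i ≤ h < 2^{i+1}} gives

   $$\mathbb E\operatorname{vol}D\le C\sum_{l\in\mathbb Z}2^l\,\Psi(R^s2^{l/\theta}).$$

   For a ≥ 0 we have Σ_l 2^l min(1, a2^{-l/θ}) ≤ Ca^θ, by splitting the sum at 2^l = a^θ. Take a = (dist(y,E)/R)^s and integrate over y.

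2. By (5), ℙ(x ∈ D) ≤ C(δ_s(E)/R)^s h(x)^{-1/θ}. Since 1/θ > 1, dyadic summation gives

   $$\mathbb E\operatorname{vol}(D\cap\{h>r\})\le C(\delta_s(E)/R)^s\,r^{1-1/\theta}.$$

   Take r = ε/(2C_0). If vol D > ε, then vol(D ∩ {h > r}) > ε/2, and Markov's inequality applies. ∎

**The learning algorithm:**

Let S ⊂ I^s be a sample labelled by f ∈ 𝓕_R. Call a sign σ *admissible* at x if there is z ∈ I^s such that |x−z| ≤ R and B(z,R) contains no sample point labelled −σ. The true label is always admissible.

Let D(S,f) be the set of points where both signs are admissible. The algorithm returns the unique admissible sign outside D(S,f), and either sign on it. Thus L ≤ vol D(S,f). The same bound holds for every member of 𝓕_R that fits the labels.

This rule is a two-sided form of the R-convex hull estimator (see [2]). The set D plays the role of the region of uncertainty of [12].

**Theorem 1:**

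*Let s ≥ 2, 0 < R ≤ 1 and γ = 2s/(s+1). There is C, depending only on s, such that for every f ∈ 𝓕_R, every finite non-empty E ⊂ I^s and every ε > 0:*

$$\text{(a)}\quad \operatorname{vol}D(E,f)\le 2s\,\frac{\delta(E)}R;$$

$$\text{(b)}\quad \mathbb E\operatorname{vol}D(E^*,f)\le C\Big(\frac{\delta_\gamma(E)}R\Big)^{\gamma}\le C\Big(\frac{\delta(E)}R\Big)^{2s/(s+1)};$$

$$\text{(c)}\quad \mathbb P\big(\operatorname{vol}D(E^*,f)>\varepsilon\big)\le C\Big(\frac{\delta_s(E)}R\Big)^s\varepsilon^{-(s+1)/2}.$$

**Proof:**

1. *Depth of a point.* Let Γ be the closed set of z ∈ I^s such that f is constant on B(z,R) ∩ I^s. Put

   $$h(x)=1-\operatorname{dist}(x,\Gamma)/R\in[0,1].$$

   A centre whose ball has label −f(x) lies at distance at least R from x. So the distance from x to Γ is attained at a centre whose ball has label f(x).

   We use Kneser's contraction argument for parallel sets [13]. Fix 0 < r < 1, let p(x) be a point of Γ nearest to x, and put Tx = (1−r)x + rp(x). Nearest points satisfy ⟨p(x)−p(y), x−y⟩ ≥ 0, so |Tx−Ty| ≥ (1−r)|x−y|. The map T sends I^s into {x ∈ I^s : h(x) ≥ r}. This set therefore has volume at least (1−r)^s. It follows that

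   $$\operatorname{vol}\{h\le r\}\le sr\qquad(r>0). \tag{6}$$

2. *An uncertain point produces an empty lens.* Fix x with h = h(x) > 0. Fix a nearest centre z with label f(x), and a unit vector ν with x = z+R(1−h)ν. These choices do not depend on the sample.

   Suppose x ∈ D(S,f), and let z' witness that −f(x) is admissible. Then

   $$\Lambda=B(z,R)\cap B(z',R)\cap I^s$$

   contains no point of S. Write |z−z'| = R(2−w), so that h ≤ w ≤ 2. The midpoint o of z and z' lies in I^s, and Λ contains B(o,Rw/2) ∩ I^s. For S = E this gives h ≤ 2δ(E)/R, and (6) proves (a).

   In steps 3 and 4 we rescale so that R = 1. The cube becomes a cube Ω of side at least 1.

3. *The lens lies in a thin box.* Let y belong to both closed balls, as x does. The parallelogram identity gives

   $$|y-o|^2\le1-(1-w/2)^2\le w,$$

   so |y−x| ≤ 2√w. Also 1−w ≤ |y−z| ≤ 1, so both |y−z|² and |x−z|² lie in [1−2w,1]. Therefore

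   $$2|\langle y-x,x-z\rangle|=\big||y-z|^2-|x-z|^2-|y-x|^2\big|\le6w .$$

   If h ≤ 1/2, this gives |⟨y−x,ν⟩| ≤ 6w. If h > 1/2, the same bound follows from 2√w ≤ 6w. Thus Λ lies in a box centred at x, with half-side 6w along ν and half-sides 2√w along a fixed orthonormal basis of ν^⊥.

4. *The lens fills a fixed proportion of this box.* We show that vol Λ ≥ cw^{(s+1)/2}. For r ≤ 1/2, the cube Ω contains at least a proportion 2^{-s} of B(o,r). If w > 1/4, then Λ contains B(o,1/8) ∩ Ω, and the claim follows.

   Suppose w ≤ 1/4. Let e be the unit vector along z'−z, let π be the orthogonal projection onto e^⊥, and put Y = B(o,√w/2) ∩ Ω. Consider the cylinder

   $$\{o+\tfrac12\pi(y-o)+ae:\ y\in Y,\ |a|\le w/4\}.$$

   Each of its points is the midpoint of y and o+(2a−⟨y−o,e⟩)e. The latter point is within 3/8 of o, so it lies on the segment [z,z']. Hence the cylinder lies in Ω.

   The squared distance from a point of the cylinder to z or to z' is at most (1−w/4)²+w/16 < 1. Hence the cylinder lies in Λ. The projection πY has (s−1)-dimensional volume at least vol(Y)/√w ≥ cw^{(s−1)/2}, and the cylinder has height w/2. This proves the claim.

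5. *Reduction to fixed test sets.* This step follows the idea of unavoidable families used in [2]. Take j ≥ 0 with 2^j h ≤ w < 2^{j+1}h. Let Π_j be the box of step 3 with w replaced by 2^{j+1}h, returned to the original scale. It does not depend on the sample, and its volume is a constant multiple of R^s(2^j h)^{(s+1)/2}. We have Λ ⊂ Π_j and vol Λ ≥ c vol Π_j.

   Map Π_j affinely onto the unit cube. The John ellipsoid of the image of Λ has volume at least c and semi-axes at most √s. So it contains a ball whose radius is bounded below. Consequently, for an integer N depending only on s, the set Λ contains one of the N^s equal cells of Π_j.

   When S = E*, this cell is missed by X*. Proposition 2(i) and a union bound over j and the cells give (5) with θ = 2/(s+1). The Lemma and (6) give (b) and (c). ∎

**Remarks about Theorem 1:**

Part (a) is the linear bound of [1], with an explicit constant uniform over the class. By (c), the error exceeds δ/R only for a proportion O((δ/R)^{(s−1)/2}) of the motions.

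Parts (b) and (c) also hold for the sample Ξ ∩ I^s, where Ξ is any non-empty locally finite random set whose law is invariant under rigid motions. In that case δ_p^p is replaced by 𝔼 dist(0,Ξ)^p.

To see this, periodise (Ξ ∩ [0,T]^s) ∪ {0} with period T, apply Proposition 1 after rescaling, and average over Ξ. For fixed K and V, the boundaries of the period cells affect each side by O(1/T). Letting T tend to infinity gives Proposition 1 for Ξ, with Ψ(V) = 𝔼 min(1, dist(0,Ξ)^s/V). The rest of the proof is unchanged. A Poisson process of intensity n gives back the known rate n^{-2/(s+1)}.

**Smoother boundaries give a larger exponent:**

Let β > 1 and q = ⌈β⌉−1. Let ‖F‖_β be the maximum of the uniform norms of the derivatives of F of orders 0 to q and the (β−q)-Hölder constants of those of order q. Let 𝓗_{β,A} consist of the functions F : ℝ^s → ℝ such that

$$\|F\|_\beta\le A,\qquad |F|+|\nabla F|\ge1/A\ \text{ everywhere},\qquad |F|\ge1/A\ \text{ outside }(0,1)^s .$$

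The target is f = sign F. Now call σ admissible at x if some F̃ ∈ 𝓗_{β,A} satisfies σF̃(x) ≥ 0 and f(y)F̃(y) ≥ 0 for all y ∈ S. Define D(S,f) and the algorithm as before.

**Theorem 2:**

*Let s ≥ 2, β > 1 and θ = β/(β+s−1). There is C, depending only on s, β and A, such that for every F ∈ 𝓗_{β,A}, every finite non-empty E ⊂ I^s and every ε > 0,*

$$\mathbb E\operatorname{vol}D(E^*,f)\le C\,\delta_{s\theta}(E)^{s\theta}\le C\,\delta(E)^{s\beta/(\beta+s-1)},$$

$$\mathbb P\big(\operatorname{vol}D(E^*,f)>\varepsilon\big)\le C\,\delta_s(E)^s\,\varepsilon^{-1/\theta}.$$

**Proof:**

Put h = |F| and D = D(E*,f). We choose small constants η, h_0 and δ_0, in this order, depending only on s, β and A.

1. *Uniform regularity.* The gradients of functions in the class have a common modulus of continuity. So there is r_0 > 0 with the following property. If |F(x)| ≤ 1/(2A), then B(x,r_0) ⊂ I^s, and the derivative of F in the direction of ∇F(x) is at least 1/(4A) on this ball. Cover {h ≤ 1/(2A)} by boundedly many such balls and apply Fubini's theorem. This gives vol{h ≤ r} ≤ Cr for all r > 0.

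2. *Test plates.* Let 0 < h(x) ≤ h_0. We treat F(x) > 0; the other case is symmetric. Take a zero of F nearest to x as origin, and choose orthonormal coordinates in which x = (0,b). Then ch(x) ≤ b ≤ Ch(x).

   By the implicit function theorem, in a neighbourhood of fixed size inside the cube, F has the sign of v−g(u). Here g(0) = 0, ∇g(0) = 0 and ‖g‖_β ≤ C. Let P be the Taylor polynomial of g of degree q at 0. Put

   $$\ell=(\eta b)^{1/\beta},\qquad Q=\{|u|\le\ell\},\qquad \tau=C_1\ell^\beta,$$

   where C_1 is a constant such that |g−P| ≤ τ on Q.

   Apply (I) in dimension s−1 with degree q, and put Q_i = B(ℓζ_i,κℓ) ⊂ Q. Define

   $$K_i^\pm=\{u\in Q_i,\ \tau<\pm(v-P(u))<2\tau\},\qquad K_0=\{u\in Q_1,\ b<v-P(u)<b+\tau\}.$$

   The label on K_i^± is ±1. For h_0 small, all these plates lie in the cube and satisfy the assumptions of Proposition 2(ii). In particular τ ≤ κℓ, because β > 1. Each plate has volume comparable to h(x)^{1/θ}.

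3. *If all the plates are hit, then x ∉ D.* Let F̃ fit the labels, and put G(u) = F̃(u,g(u)). Its Hölder norm of order β is bounded.

   The sample point in K_i^+ gives G ≥ −Cτ somewhere in Q_i. The one in K_i^- gives G ≤ Cτ somewhere in Q_i. By connectedness, |G| ≤ Cτ at some point of each Q_i. Applying (I) to the rescaled Taylor polynomial of G at 0, we obtain

   $$\sup_Q|G|\le C_2\ell^\beta=C_2\eta b,\qquad |\nabla G(0)|\le C_2\ell^{\beta-1}.$$

   The constants C_1 and C_2 do not depend on η. Fix η ≤ 1 with C_1η ≤ 1/2 and C_2η < 1/(8A).

   We have G(0) = F̃(0) and ∇G(0) = ∇_uF̃(0). For h_0 small, the condition |F̃|+|∇F̃| ≥ 1/A therefore forces |∂_vF̃(0)| ≥ 1/(2A). Reducing h_0 further, ∂_vF̃ has constant sign and modulus at least 1/(4A) on {u ∈ Q, |v−g(u)| ≤ 2b}. It follows that |F̃| ≥ b/(8A) − C_2ηb > 0 on

   $$\{u\in Q,\ b/2\le v-g(u)\le2b\}.$$

   This connected set contains both x and K_0. The sample point in K_0 has label +1, so F̃(x) > 0. Thus −1 is not admissible at x.

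   Proposition 2(ii) now gives ℙ(x ∈ D) ≤ CΨ(h(x)^{1/θ}) whenever 0 < h(x) ≤ h_0.

4. *Points far from the boundary.* Suppose x ∈ D and F(x) > h_0; again the other sign is symmetric. Take F̃ fitting the labels with F̃(x) ≤ 0. Fix a constant r ≤ r_0 so small that, on B(x,r), the function F is positive and F̃ varies by less than 1/(2A).

   If F̃(x) < −1/(2A), then F̃ < 0 on B(x,r). Otherwise step 1 applies to F̃, and gives a point at distance r/2 from x where F̃ ≤ −r/(8A). In both cases I^s contains a ball of a fixed radius 2δ_0 on which F̃ < 0 < F. This ball contains no point of X*, which is impossible if δ(E) ≤ δ_0.

   So when δ(E) ≤ δ_0, the bound (5) holds with R = 1, and the Lemma applies. When δ(E) > δ_0, we have dist(·,E) ≥ δ_0/2 on a set of volume at least c. Then δ_s(E) and δ_{sθ}(E) are bounded below, and both claims follow from vol D ≤ 1. ∎

## 5. Iterated low dispersion samples are optimal for every number of rounds

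**Procedures with k rounds:**

A procedure with k rounds submits k finite batches of queries and then returns a classifier. Each batch may depend on the earlier answers and on internal randomness. Fix a class of targets, and consider the procedures that use at most n queries in expectation for every target. Let e_k(n) be the infimum, over these procedures, of the worst expected error.

Exponents that converge geometrically in the number of rounds also occur in batched bandits [14] and in local search [15]. The lower bound below nests the classical bump construction (see [3]), with one scale for each round.

**Theorem 3:**

*Let s ≥ 2. Consider either 𝓕_R with R ≤ 1/4, in which case put β = 2, or 𝓗_{β,A} with β > 1 and A at least a constant A_0(s,β). Put*

$$\theta=\frac\beta{\beta+s-1},\qquad a_k=\theta+\dots+\theta^k=\frac{\beta}{s-1}(1-\theta^k).$$

*There are c, C > 0, depending only on the class, such that for all n ≥ 1 and k ≥ 1,*

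$$c\,n^{-a_k}\le e_k(n)\le C\,n^{-a_k}.$$

**Proof:**

Put a_0 = 0. We use the identity a_j/θ = 1+a_{j−1}.

1. *Upper bound.* Take any samples E_N with at most N points and δ(E_N) ≤ CN^{-1/s}, for instance grids. For T > 0 and 0 ≤ j ≤ k, put x_j = 2^{j−k}T^{a_j/θ}. Start with D_0 = I^s.

   If x_j < 1, skip round j and put D_j = I^s. Otherwise, move E_{⌊x_j⌋} independently of the past to obtain a sample S_j. Query only its points in D_{j−1}, since the other labels are already determined. Put D_j = D(S_j,f).

   Theorems 1 and 2 give 𝔼 vol D_j ≤ Cx_j^{-θ}. This also holds, trivially, when x_j < 1, and in particular for j = 0. By (1), the expected cost of round j is at most

   $$Cx_jx_{j-1}^{-\theta}\le CT\,2^{-(1-\theta)(k-j)}.$$

   The total cost is at most CT, uniformly in k. The final expected error is at most Cx_k^{-θ} = CT^{-a_k}. Take T = cn.

2. *A family of targets.* Write x = (u,v) and W = [1/4,3/4)^{s−1}. Let g ≥ 0 be smooth and compactly supported in the interior of W, with ‖g‖_β sufficiently small. The class then contains a target equal to sign(v−1/2−g(u)) on W×[0.4,0.6], and independent of g elsewhere.

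   For 𝓕_R, use this formula on the whole cube. The open balls of radius R tangent to the graph do not meet it. Those tangent at a point of the cube have their centres in the cube, because the normal is nearly vertical above W and vertical elsewhere. A point at distance at least R from the graph serves as its own centre.

   For 𝓗_{β,A}, fix a smooth domain inside the cube with a flat boundary piece containing W×{1/2}. Choose it with a defining function F_0 that equals v−1/2 on W×[0.4,0.6] and is constant outside the cube. Choose A_0 so that F_0 ∈ 𝓗_{β,A_0/2}. Then use F_0 − g(u)χ(v), where χ is a cutoff supported in (0.4,0.6) and equal to 1 near 1/2.

   Put T = 2^{3+β}4^{s−1}n. It suffices to find a random g for which every permitted procedure has mean error at least cT^{-a_k}. In steps 3 to 5 we assume T^{θ^k} ≥ 16^β.

3. *Nested perturbations.* For 0 ≤ j ≤ k and a small constant ε > 0, put

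   $$\lambda_j=T^{-a_j/\beta},\qquad \eta_j=2^{j-k-2},\qquad h_j=\varepsilon\,\eta_j^{1+\beta}\lambda_j^\beta .$$

   Then λ_j ≤ λ_{j−1}/16, h_j ≤ h_{j−1}/2 and Ση_j ≤ 1/2.

   The only cell of level 0 is W. The *core* of a cell of level j is the concentric cube scaled by 1−η_j. Divide each core into equal half-open cubes of side between λ_{j+1}/4 and λ_{j+1}/2. These are the cells of level j+1. The cores of level k have total (s−1)-dimensional volume

   $$2^{1-s}\prod_{j=0}^k(1-\eta_j)^{s-1}\ge4^{1-s}.$$

   For each cell Q of level j, take a smooth function 0 ≤ b_Q ≤ 1 supported inside Q, equal to 1 on its core, with ‖b_Q‖_β ≤ C(η_jλ_j)^{-β}. Let the ξ_Q be independent and uniform on [0,1], and put

   $$g=\sum_{j=0}^k\ \sum_{Q\text{ of level }j}h_j\,\xi_Q\,b_Q .$$

   The supports within a level are disjoint, so ‖g‖_β ≤ CεΣη_j ≤ Cε. Thus step 2 applies with ε independent of n and k.

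4. *What one round reveals.* For Q of level j, let z_Q be 1/2 plus the sum of the contributions to g of its strict ancestors, which is constant on Q. Put

   $$S_Q=Q\times[z_Q,z_Q+2h_j].$$

   The slab of a cell lies in the slab of its parent. The variables of Q and of its descendants affect labels only inside S_Q.

   Let A_Q be the event that no query of rounds 1 to j lies in S_Q. Fix the internal randomness and all variables other than those of Q and its descendants. The run is then determined up to and including the choice of the first batch that meets S_Q. Hence A_Q does not depend on the remaining variables. On A_Q, neither does batch j+1, or the output if j = k.

   Let n_j be the expected size of batch j, so that Σn_j ≤ n. Put

   $$m_j=\sum_{Q\text{ of level }j}\operatorname{vol}_{s-1}(Q)\,\mathbb P(A_Q^c),\qquad m_0=0.$$

   Let P be a cell of level j−1. On A_P, batch j does not depend on ξ_P. A query (u,v) with u ∈ P lies in the slab of a child of P only if

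   $$v-z_P-h_{j-1}\xi_P\in[0,2h_j].$$

   This has conditional probability at most 2h_j/h_{j−1}. Each query lies above at most one cell of level j. Therefore

   $$m_j-m_{j-1}\le n_j\lambda_j^{s-1}\,\frac{2h_j}{h_{j-1}}
   =2^{2+\beta}n_j\,T^{-a_j/\theta+a_{j-1}}=\frac{2^{2+\beta}n_j}{T}.$$

   Summing over j gives m_k ≤ 4^{1−s}/2.

5. *The remaining error.* Let Q have level k. On A_Q, the output does not depend on ξ_Q. Take u in the core of Q and v−z_Q ∈ [h_k/3, 2h_k/3]. Each label then has conditional probability at least 1/3 at (u,v). So the mean error is at least

   $$\frac{h_k}9\,(4^{1-s}-m_k)\ge cT^{-a_k},$$

   where we used η_k = 1/4.

6. *Many rounds.* Suppose now that T^{θ^k} < 16^β. Then T^{-a_k} ≤ CT^{-β/(s−1)}. Divide W into ⌈T^{1/(s−1)}⌉^{s−1} equal cubes. On each cube Q place one bump, constant on the concentric cube of half the side, of height εξ_Q T^{-β/(s−1)}. Again ‖g‖_β ≤ Cε.

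   The expected number of cubes above which some query is made is at most n ≤ T/2. As in step 4, the event that no query lies above Q does not depend on ξ_Q, and on that event neither does the output. The argument of step 5 gives mean error at least cT^{-β/(s−1)} ≥ cT^{-a_k}. This argument places no restriction on the number of rounds. ∎

**Conclusion:**

The case k = 1 shows that the exponents in Theorems 1(b) and 2 cannot be increased, since grids have δ of order n^{-1/s}. Every sample with dispersion of this order, once moved, is within a constant factor of the best non-adaptive randomised design.

The exponent for one round and the limiting exponent β/(s−1) are the classical passive and sequential exponents [3, 7, 8]. Theorem 3 gives all the rates between them. In particular, the sequential rate is reached up to a constant factor exactly when

$$k\ge\frac{\log\log n}{\log(1/\theta)}-O(1).$$

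## 6. Conclusion and discussion

Under the hypothesis of [1], the exponent of the dispersion rises from 1 to 2s/(s+1) after one random rigid motion, whatever the sample. In this sense the question of [1] has a positive answer: minimising dispersion and then moving the sample is a rate-optimal way to choose a non-adaptive design.

The improved bounds hold for each target, in mean and in probability over the motion. Section 2 shows that they cannot hold for all samples in all positions. They require exact labels, and the number of queries is controlled in expectation. Theorem 1 allows the boundary to meet the faces of the cube, while Theorem 2 does not. We have not optimised the dependence on the dimension or studied the computational cost of the learning rules.
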